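# Exact Sampling in Biased Sampling Models: Finite-Sample Cost and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

In Vardi's model, $s$ samples are drawn from known reweightings $w_1,\dots,w_s$ of an unknown distribution $G$ on an arbitrary space. We ask how many of these observations are needed to produce $m$ observations that are *exactly* iid $G$. We assume that the overlap graph of the samples is connected and that $\sum w_i$ is bounded away from zero. The normalizing constants are unknown, and no smoothness is assumed.

We give a sampler whose expected cost is at most $C(R+1/a)(m+\log^2 2s)$. Here $C$ is an absolute constant, $R$ is the resistance diameter of the overlap network, and $a$ is the infimum of the density of the pooled sampling law with respect to $G$. We also determine the optimal cost per draw as $m\to\infty$, for every $G$ that is not a point mass. It is the supremum of a ratio of Kullback–Leibler divergences, and one sequence of samplers attains it for all such $G$ at once.

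The last section treats stratified sampling, overlapping windows and paired comparisons.

*AMS 2020 Subject Classifications:* Primary 62G05, 62B15. Secondary 62L12, 60J10, 65C05.

*Key Words and Phrases:* Selection bias, perfect sampling, cycle popping, effective resistance, permanents.

## 1. Introduction: biased sampling models and exact samplers.

Let $\mathbf X$ be a measurable space with measurable singletons, let $w_1,\dots,w_s$ be known non-negative measurable functions on it, and write $G(h)=\int h\,dG$. In the model of Vardi (1985), sample $i$ consists of independent observations with law

$$F_i(dx)=w_i(x)\,G(dx)/W_i,\qquad W_i=G(w_i). \tag{1.1}$$

The samples are independent. Their sizes are in known proportions $\lambda_i>0$ with $\sum\lambda_i=1$, and we put $\lambda_{\min}=\min_i\lambda_i$.

Gill and Wellner (1986), and then Gill, Vardi and Wellner (1988), proved that Vardi's estimator of $G$ is asymptotically normal and efficient. This says what biased data are worth, in the limit, for estimating smooth functionals. We ask instead what it costs to remove the bias from the data altogether. Once that is done, every finite-sample guarantee for iid data holds without approximation, whether for Kolmogorov bands, rank tests or conformal prediction.

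It is useful to allow a general *target* $H=vG/V$, where $v\ge0$ is known and $V=G(v)$. The main case is $v=1$, $H=G$. We assume throughout that

$$\sum_i w_i>0\ \text{ on }\mathbf X,\qquad \sup_{\mathbf X}\ v\Big/\sum_i w_i<\infty . \tag{1.2}$$

The model $\mathcal G$ consists of all measures $G$ with $0<W_i<\infty$ for all $i$, with $0<V<\infty$, and with a connected overlap graph. This graph joins $i$ and $j$ when $G(w_iw_j)>0$. Multiplying $G$ by a constant changes neither the $F_i$ nor $H$, so we scale $G$ as convenient.

A *sampler* reads observations one at a time, from samples of its choice, and stops almost surely with an output $Y_1,\dots,Y_m$. It may use $w,v,\lambda,m$ and auxiliary randomness, but not $G$. It is *exact* if $Y_1,\dots,Y_m$ are iid $H$ for every $G\in\mathcal G$. If it reads $N_i$ observations from sample $i$, its *cost* is

$$T=\max_i N_i/\lambda_i .$$

Up to rounding, this is the size of the smallest data set with proportions $\lambda$ that contains what was read.

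Three quantities will govern the cost. The first measures coverage:

$$\bar w=\sum_i\lambda_iw_i/W_i,\qquad \bar v=v/V,\qquad a=\inf_{v(x)>0}\ \bar w(x)/\bar v(x)\in(0,1]. \tag{1.3}$$

The second comes from the electrical network on $\{1,\dots,s\}$ with conductances

$$C_{ij}=\frac{\lambda_i\lambda_j}{W_iW_j}\,G\!\left(\frac{w_iw_j}{\bar w}\right),\qquad\text{for which }\sum_jC_{ij}=\lambda_i. \tag{1.4}$$

Its Laplacian is $\mathrm{diag}(\lambda)\,M\,\mathrm{diag}(\lambda)$, where $M$ is the matrix in Proposition 2.1 of Gill and Wellner (1986). Let $R_{ij}$ be the effective resistance between $i$ and $j$, and let $R=\max R_{ij}$, with $R=0$ if $s=1$.

For the third, let $D$ denote Kullback–Leibler divergence, and use primes for quantities belonging to $G'\in\mathcal G$. Put

$$D_w=\sum_i\lambda_iD(F_i\|F_i'),\qquad D_v=D(H\|H'),$$

$$\kappa(G)=\inf\{D_w/D_v:\ G'\in\mathcal G,\ D_w<\infty,\ D_v>0\}. \tag{1.5}$$

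Section 2 constructs an exact sampler with $ET\le C(R+1/a)(m+\log^22s)$. The constant does not depend on $s$, the sample space, the weights or $G$.

Section 3 shows that every exact sampler has $ET\ge m/\kappa(G)$. It follows that, whenever $R\ge4/\lambda_{\min}$ and $m\ge\log^22s$, the bound of section 2 is sharp up to an absolute constant for some target.

Section 4 shows that $m/\kappa(G)$ is attained to first order as $m\to\infty$, simultaneously for all $G$ for which $H$ is not a point mass. Examples are in section 5.

For $s=1$ the problem is solved by rejection sampling. For $s>1$ the unknown $W_i$ are the obstacle. They can be recovered from the stationary law of a Markov chain on the sample labels, as in Thiede, Van Koten, Weare and Dinner (2016). Exact samplers for unknown chains go back to Asmussen, Glynn and Thorisson (1992). We use the cycle popping with killing of Wilson (1996) and Propp and Wilson (1998).

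The closest earlier work is Fotakis, Kalavasis and Tzamos (2022), who treat paired comparisons among $N$ items. The plan of first estimating the weights and then sampling exactly is theirs. They need $\tilde O(N^2/\gamma)$ comparisons for one draw, where $\gamma$ is the spectral gap of the comparison graph. Under their assumptions our bound gives $\tilde O(N/\gamma)$, and $\tilde O(1/\gamma)$ for graphs of bounded degree with equally frequent edges.

Resistances describe the variance of Vardi's estimator; see Micaletto (2026). Ratios of permanents, which we use for preliminary estimation, occur as conditional expectations in Harchaoui, Liu and Pal (2020). Mendo (2019) uses an information inequality to bound the cost of a Bernoulli factory. For experiments with finitely many states, Li and Liu (2026) show that a ratio like (1.5) is the sharp rate of exact sequential reproduction. Our model is infinite dimensional and in general undominated, and the construction in section 4 is different.

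REMARK 1.1. The results carry over to the iid version of the model, in which each observation comes from sample $i$ with probability $\lambda_i$ and the cost is the total number drawn. One stores observations until they are needed. By Chernoff's bound, collecting $\lfloor\lambda_iT\rfloor$ from every sample takes expected time $T+O(\sqrt{T\tau}+\tau)$, where $\tau=\log(2s)/\lambda_{\min}$. The proof of the lower bound is unchanged.

## 2. A sampler for $m$ draws.

THEOREM 2.1. (FINITE-SAMPLE COST). *There is an absolute constant $C$ with the following property. For all weights satisfying (1.2), all $\lambda$ and all $m\ge1$, there is an exact sampler, whose output consists of observations it has read, such that*

$$E_GT\le C\,(R+1/a)\,(m+\log^22s)\qquad\text{for every }G\in\mathcal G. \tag{2.1}$$

REMARK 2.1. The bound need not be tight for a given $G$ and target. For instance, a rare and superfluous sample increases $R$. We have not tried to make $C$ small.

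Put $B=R+1/a$ and $\beta=\log(40s)$. Note that $B\ge1/\lambda_{\min}$. For $s\ge2$ this holds because the total conductance at $i$ is at most $\lambda_i$, and for $s=1$ because $a\le1$.

The sampler is built from *rounds*. A round has parameters $u\in(0,\infty)^s$ and $t>0$ such that, with $\ell=\sum u_iw_i$,

$$tv\le\ell/2\quad\text{on }\mathbf X. \tag{2.2}$$

Regard each sample as a stack of cards. A card carries an observation $X$ and a random pointer $J\in\{0,\dots,s\}$. Given $X$, set $J=0$ with probability $tv(X)/\ell(X)$. Otherwise choose $J=j$ with probability $u_jw_j(X)/\ell(X)$.

The top cards define a directed graph. As long as this graph contains a cycle, including a loop, remove the cards on that cycle. When no cycle remains, call $i$ a *root* if its top card points to $0$. The round *succeeds* if there is exactly one root, and its output $Y$ is then the observation on the root's card.

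We use the following theorem of Wilson (1996); see also Lyons and Peres (2016), section 4.1. Suppose the Markov chain defined by the pointers can reach $0$ from every state. Then:

- the removal of cycles ends almost surely, and its result does not depend on the order of removal;
- the removed cards are independent of the final top cards;
- the final top cards are distributed as the first cards conditioned to contain no cycle.

The observations are conditionally independent given the pointers, so these statements apply to the whole cards.

PROPOSITION 2.1. *Let $G\in\mathcal G$, and let $N_i$ be the number of observations that a round reads from sample $i$.*

*(i) Given success, $Y$ has law $H$. It is independent of the pair formed by $(N_1,\dots,N_s)$ and the unordered collection of all other observations read.*

*(ii) Suppose that $V=1$, that $b\ge\max(R,1/a)$, that $\lambda_i\le u_iW_i\le K\lambda_i$ for all $i$, and that $t=1/(16Kb)$. Then (2.2) holds, the round succeeds with probability at least $7/8$, and*

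$$E\exp\{N_i/(36K^2\lambda_ib)\}\le2\qquad\text{for all }i. \tag{2.3}$$

Thus a round is exact for any $u$, and it is cheap when $u_i$ is roughly $\lambda_iV/W_i$. To find such a $u$, take $b\ge1/\lambda_{\min}$ and read

$$n_i=1+\lceil36\lambda_ib(1+\beta)\rceil \tag{2.4}$$

observations from sample $i$. Pool them in random order as $x=(x_1,\dots,x_n)$. Let $A(x)$ be the $n\times n$ matrix having $n_i$ rows equal to $(w_i(x_1),\dots,w_i(x_n))$ for each $i$. The density of $x$ with respect to $G^n$ is

$$\operatorname{per}A(x)\Big/\Big(n!\prod_iW_i^{n_i}\Big). \tag{2.5}$$

Let $A_i(x)$ be $A(x)$ with one row of type $i$ replaced by $(v(x_1),\dots,v(x_n))$.

PROPOSITION 2.2. *If $b\ge B$, then $L_i=(W_i/V)\operatorname{per}A_i/\operatorname{per}A$ satisfies*

$$P(L_i>16)\le1/16,\qquad P(L_i\ge1/16)\ge5/16 .$$

PROOF OF PROPOSITION 2.1. Put $\pi_i=u_iW_i$. For a card of stack $i$ and for $j\ge1$,

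$$\pi_iP(X\in dx,J=j)=\frac{u_iw_i\,u_jw_j}{\ell}\Big(1-\frac{tv}{\ell}\Big)dG\equiv c_{ij}(dx),$$

$$\pi_iP(X\in dx,J=0)=\frac{u_iw_i}{\ell}\,tv\,dG\equiv q_i(dx). \tag{a}$$

Thus $c_{ij}=c_{ji}$ and $\sum_iq_i=tvG$. The graph is connected and $V>0$, so Wilson's theorem applies.

A successful configuration of top cards is specified by an undirected spanning tree, a point $x_e$ on each edge $e$, a root $i$, and the root's point $y$. By (a) its probability is proportional to $q_i(dy)\prod_ec_e(dx_e)$. Summing over $i$ shows that $y$ has law $H$ and is independent of the tree and its points. The removed cards are independent of all this, and $N_i$ is one more than the number removed from stack $i$. This proves (i).

For (ii), we have $av\le\bar w\le\ell\le K\bar w$. This gives (2.2). Writing $c_{ij}$ and $q_i$ also for the total masses, it further gives $c_{ij}\ge C_{ij}/(2K)$. By Rayleigh monotonicity, the network $(c_{ij})$ has resistance diameter at most $2KR$.

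Join each vertex $j$ to $0$ with conductance $q_j$, so that $\sum q_j=t$. Let $r_i$ be the resistance between $i$ and $0$. Consider the unit flow that sends a fraction $q_j/t$ from $i$ to $j$ as an electrical current in $(c_{ij})$, and then directly to $0$. Thomson's principle and the convexity of energy give

$$r_i\le2KR+\sum_j(q_j/t)^2/q_j=2KR+1/t. \tag{b}$$

Now remove cycles in the order in which they are met by following pointers from $i$. Once this walk reaches $0$, the cards on its loop erasure are never removed. Hence $N_i$ is the number of visits to $i$ by the chain started at $i$. It is geometric, with mean $\pi_ir_i\le18K^2\lambda_ib$ by (b).

A geometric variable on $\{1,2,\dots\}$ with mean $1/p$ satisfies $Ee^{zN}\le p/(p-z)$ for $0\le z<p$. This gives (2.3).

Finally, $i$ is a root exactly when this walk jumps to $0$ from $i$, which has probability $(\pi_ir_i)(q_i/\pi_i)$. The expected number of roots is therefore $\sum q_ir_i\le1+2KRt\le9/8$. There is always at least one root, so the round fails with probability at most $1/8$. □

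PROOF OF PROPOSITION 2.2. We regard pooled samples as unordered, and write $*$ for the pooling of independent samples. Let $P^-$ be the law of the pooled sample when one observation from sample $i$ is omitted. The data have law $P=P^-*F_i$. Put $Q=P^-*H$.

By (2.5), $L_i$ is the density with respect to $P$ of the absolutely continuous part of $Q$. Markov's inequality gives the first claim.

For the second claim we use an auxiliary round that depends on $G$. It appears only in this proof. Take the target function $v'=(w_i/W_i+v/V)/2$, whose law is $(F_i+H)/2$. It satisfies $G(v')=1$ and $v'\le B\bar w$. So Proposition 2.1 applies with $u_k=\lambda_k/W_k$, $K=1$ and $t=1/(16b)$.

By (2.3) and (2.4), $P(N_k>n_k-1)\le e^{-\beta}$ for each $k$. Hence, with probability at least $7/8-1/40>3/4$, the round succeeds and $N_k\le n_k-1$ for all $k$. On this event, add the unread observations that complete a sample from $P^-$. Proposition 2.1(i) then gives

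$$P^-\ge\nu*(F_i+H)/2$$

for a measure $\nu$ of mass at least $3/4$.

It follows that both $P$ and $Q$ dominate the measure $\omega=\frac12\,\nu*F_i*H$, whose mass is at least $3/8$. Since $\omega\le P$ and $\omega\le Q$, we have $\omega\le L_iP$. Therefore $\omega(L_i<1/16)\le1/16$, and

$$P(L_i\ge1/16)\ge\omega(L_i\ge1/16)\ge5/16.\qquad\square$$

PROOF OF THEOREM 2.1. Put $K=256$. For $b=2^j/\lambda_{\min}$, $j=0,1,\dots$, carry out the following stage with fresh data.

1. Draw $k=16\lceil2\beta\rceil$ independent pooled samples of composition (2.4). Let $\hat A_i$ be the $(3k/16)$-th largest of the $k$ values of $\operatorname{per}A_i/\operatorname{per}A$.
2. Set $u_i=16\lambda_i\hat A_i$ and $t=1/(16Kb)$. If some $u_i=0$, or if (2.2) fails, abandon the stage.
3. Run $2m$ rounds. Abandon the stage if, for some $i$, they would read more than $36K^2\lambda_ib(2m+\beta)$ observations from sample $i$ in total.
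4. If at least $m$ rounds succeed, return the first $m$ outputs and stop. Otherwise abandon the stage.

Whether a stage is abandoned depends only on the data of step 1, on the counts $N_i$, and on which rounds succeed. By Proposition 2.1(i) the returned values are iid $H$.

Since $\lambda_ib\ge1$, a stage costs at most an absolute constant times $b(m+\beta^2)$.

Now let $b\ge B$, and scale $G$ so that $V=1$. By Proposition 2.2 and Hoeffding's inequality, all the $W_i\hat A_i$ lie in $[1/16,16]$, except with probability $2se^{-k/32}\le1/20$. When they do, Proposition 2.1(ii) applies. By (2.3), the limit in step 3 is then exceeded with probability at most

$$s\,2^{2m}e^{-2m-\beta}\le1/40 .$$

By Markov's inequality, more than $m$ rounds fail with probability at most $1/4$.

So each stage with $b\ge B$ is abandoned with probability less than $1/3$. The first such stage has $b\le2B$, and $b$ doubles from one stage to the next. Summing the geometric series gives (2.1). □

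REMARK 2.2. Exactness does not depend on the accuracy of $u$, and a constant-factor error in the permanents only changes the constants. They may therefore be approximated by the algorithm of Jerrum, Sinclair and Vigoda (2004). Apart from evaluating the weights and checking (2.2) once, a stage then takes time polynomial in its cost and in the bit length of the observed weights.

## 3. A lower bound for the cost of exact sampling.

For bounded $h$ put $U(h)=\sum_i\lambda_i\operatorname{Var}_{F_i}h$. This is the quadratic form of the information operator (3.7) of Gill and Wellner (1986).

THEOREM 3.1. (LOWER BOUND). *Every exact sampler satisfies*

$$E_GT\ge m/\kappa(G)\qquad\text{for all }G\in\mathcal G. \tag{3.1}$$

*Moreover,*

$$\kappa(G)\operatorname{Var}_Hh\le U(h)\qquad\text{for all bounded }h\text{ with }\operatorname{Var}_Hh>0, \tag{3.2}$$

*and, if $H$ is not a point mass,*

$$\kappa(G)\le a. \tag{3.3}$$

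The proof does not use the second condition in (1.2). If that condition fails, then $a=0$, and no exact sampler has finite expected cost at a nondegenerate $H$.

COROLLARY 3.1. *Suppose that $R=R_{ij}\ge4/\lambda_{\min}$ at a given $G$, and take $v=w_i/W_i+w_j/W_j$. Then every exact sampler has $E_GT\ge mR/8$, while the right side of (2.1) is at most $2CR(m+\log^22s)$.*

PROOF OF THEOREM 3.1. Fix $G'$ with $D_w<\infty$, and interrupt the sampler after $n$ readings. By the chain rule, the divergence between the laws of its history under $G$ and $G'$ is at most

$$\sum_iE_GN_i\,D(F_i\|F'_i)\le D_w\,E_GT .$$

The same bound holds for the laws of the output, which we define to be a dummy symbol if the sampler has not stopped. As $n\to\infty$ these laws converge in total variation to $H^m$ and $(H')^m$. Lower semicontinuity gives $mD_v\le D_wE_GT$, which is (3.1).

For (3.2), take $G'=e^{\epsilon h}G$. Then $D_w=\epsilon^2U(h)/2+O(\epsilon^3)$ and $D_v=\epsilon^2\operatorname{Var}_Hh/2+O(\epsilon^3)$.

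For (3.3), fix $x$ with $v(x)>0$. If $G\{x\}=0$, take $G'=G+\epsilon\delta_x$. Then $D_w\sim\epsilon\bar w(x)$ and $D_v\sim\epsilon\bar v(x)$ as $\epsilon\to0$.

If $G\{x\}>0$, multiply the mass at $x$ by $\epsilon$. Then $D_w\le G\{x\}\bar w(x)\log(1/\epsilon)$. Since $H\{x\}<1$, we also have $D_v=G\{x\}\bar v(x)\log(1/\epsilon)+O(1)$.

In both cases $\kappa\le\bar w(x)/\bar v(x)$. □

PROOF OF COROLLARY 3.1. Let $\phi$ be the potential of a unit current from $i$ to $j$, so that

$$\lambda_k\phi_k-\sum_lC_{kl}\phi_l=\delta_{ki}-\delta_{kj},\qquad \phi_i-\phi_j=R.$$

Put $h=\sum_k\phi_k\lambda_kw_k/(W_k\bar w)$, which is bounded. Then $F_k(h)=\phi_k-(\delta_{ki}-\delta_{kj})/\lambda_k$, and

$$\sum_k\lambda_kF_k(h^2)=\sum_{k,l}C_{kl}\phi_k\phi_l=\sum_k\lambda_k\phi_k^2-R .$$

Consequently

$$U(h)=F_i(h)-F_j(h)=R-1/\lambda_i-1/\lambda_j\ge R/2 .$$

As $H=(F_i+F_j)/2$, we have $\operatorname{Var}_Hh\ge U(h)^2/4$. Now (3.2) gives $1/\kappa\ge R/8$. Finally, $1/a\le1/\lambda_{\min}\le R$ for this target. □

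## 4. Asymptotic optimality: attaining the lower bound.

THEOREM 4.1. (OPTIMAL RATE). *Assume (1.2). There are exact samplers, one for each $m$, whose outputs consist of observations they have read, such that*

$$E_GT/m\to1/\kappa(G)\qquad\text{as }m\to\infty \tag{4.1}$$

*for every $G\in\mathcal G$ for which $H$ is not a point mass.*

We make no claim about the speed of convergence in (4.1), or about the running time of these samplers.

The samplers are built from *blocks*. A block of size $n$ reads $n_i\ge1$ observations from sample $i$, where $\sum n_i=n$ and $\lambda_{ni}=n_i/n\to\lambda_i$. It pools them in random order as $x\in\mathbf X^n$. Put $e(x)=\operatorname{per}A(x)/\prod n_i!$.

For $S\subset\{1,\dots,n\}$, let $x^S$ be $x$ with the entries in $S$ replaced by a symbol $\star$, and let $v^S(x)=\prod_{j\in S}v(x_j)$. Suppose that a function $\rho\ge0$ on $(\mathbf X\cup\{\star\})^n$ satisfies

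$$\sum_Sv^S(x)\,\rho(x^S)\le e(x)\qquad\text{for all }x. \tag{4.2}$$

The block selects $S$ with probability $v^S(x)\rho(x^S)/e(x)$ and outputs $(x_j)_{j\in S}$. With the remaining probability it outputs nothing.

By (2.5), the measure of $(S,x)$ is proportional to $v^S(x)\rho(x^S)G^n(dx)$. So, **given their number, the outputs are iid $H$ for every $G\in\mathcal G$.** It remains to find a $\rho$ that selects many points.

Let $d=s-1$ and $\theta\in\mathbb R^d$, with the convention $\theta_s=0$. If $s=1$, omit $\theta$ and read empty determinants as $1$. Put

$$\ell_\theta=\sum_ie^{\theta_i}w_i,\qquad\alpha(\theta)=\inf_{v>0}\ell_\theta/v>0 .$$

For integers $k\ge2$, let $\mathcal T_k$ be the set of smooth functions $t$ on $\mathbb R^d$ with $\alpha/k\le t\le(1-1/k)\alpha$. Given $t\in\mathcal T_k$, define

$$f_\theta(x)=\ell_\theta(x)-t(\theta)v(x),\qquad f_\theta(\star)=t(\theta).$$

Then $\ell_\theta/k\le f_\theta\le\ell_\theta$ on $\mathbf X$, and $\alpha(\theta)/k\le f_\theta(\star)\le\alpha(\theta)$. Hence

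$$|\log(f_\theta/f_{\theta'})|\le|\theta-\theta'|+\log k. \tag{4.3}$$

On bounded sets of $\theta$, the first three derivatives of $\log f_\theta(z)$ are bounded uniformly in $z$.

For $z\in(\mathbf X\cup\{\star\})^n$ and $x\in\mathbf X^n$ put

$$L_z(\theta)=\frac1n\sum_j\log f_\theta(z_j)-\lambda_n\!\cdot\theta,\qquad\bar L_x(\theta)=\frac1n\sum_j\log\ell_\theta(x_j)-\lambda_n\!\cdot\theta .$$

The equations $\nabla\bar L_x=0$ are Vardi's likelihood equations.

Call $z$ *regular* if there is a point $\theta_z$ with $|\theta_z|\le k$ such that

$$L_z(\theta)-L_z(\theta_z)\ge k^{-1}\min(|\theta-\theta_z|^2,1)\qquad\text{for all }\theta .$$

This point is unique, and $J_z=\nabla^2L_z(\theta_z)\ge(2/k)I$. For regular $z$ define the saddlepoint expression

$$\rho_0(z)=(2\pi n)^{-d/2}(\det J_z)^{-1/2}e^{nL_z(\theta_z)},$$

and put $\rho_0(z)=0$ otherwise. Let

$$\omega_n=\max\Big\{1,\ \sup_x\sum_Sv^S(x)\rho_0(x^S)/e(x)\Big\},\qquad 0/0=0 .$$

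The *block $(t,k,n)$* uses $\rho=\rho_0/\omega_n$.

PROPOSITION 4.1. *For fixed $k$ and $t\in\mathcal T_k$, each $\omega_n$ is finite and $\omega_n\to1$.*

For a measure $G$, let $\zeta_{\theta,G}$ be the probability measure $f_\theta\cdot(G+G(v)\delta_\star)/G(\ell_\theta)$ on $\mathbf X\cup\{\star\}$. It satisfies

$$\int(f_{\theta'}/f_\theta)\,d\zeta_{\theta,G}=G(\ell_{\theta'})/G(\ell_\theta). \tag{4.4}$$

Given $G\in\mathcal G$, scale it so that $W_s=\lambda_s$, and put $\theta^*_i=\log(\lambda_i/W_i)$. Then $\ell_{\theta^*}=\bar w$ and $G(\bar w)=1$. With $\zeta=\zeta_{\theta^*,G}$, define

$$\Lambda_t(\theta)=\int\log(f_\theta/f_{\theta^*})\,d\zeta-\lambda\cdot(\theta-\theta^*).$$

By (4.4), $\Lambda_t$ and its gradient vanish at $\theta^*$. We say that $t$ *suits* $G$ if $\nabla^2\Lambda_t(\theta^*)$ is positive definite and

$$\inf_{|\theta-\theta^*|\ge\epsilon}\Lambda_t(\theta)/(1+|\theta-\theta^*|)>0\qquad\text{for every }\epsilon>0. \tag{4.5}$$

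PROPOSITION 4.2. *If $t$ suits $G$ and $k$ is large enough, then the number of outputs of the block $(t,k,n)$, divided by $n$, tends in probability to $t(\theta^*)V$.*

PROPOSITION 4.3. *Suppose that $H$ is not a point mass and that $0<c<\kappa(G)$. There are $k$ and $t\in\mathcal T_k$ such that $t$ suits $G$ and $t(\theta^*)V=c$. Every element of $\mathcal T_k$ sufficiently close to $t$, in the topology of $C^2$ convergence on compact sets, also suits $G$.*

The first two propositions rest on the same Gaussian integral. Put

$$\gamma_n(z,\theta)=(2\pi n)^{d/2}\rho_0(z)e^{-nL_z(\theta)} .$$

This vanishes for irregular $z$. For regular $z$,

$$\gamma_n(z,\theta)\le k^{d/2}\exp\{-(n/k)\min(|\theta-\theta_z|^2,1)\}. \tag{4.6}$$

LEMMA 4.1. *Let $\theta_n$ be bounded, and let $Z_1,\dots,Z_n$ be independent with laws $\zeta_{\theta_n,G_{nj}}$. Suppose that the function $n^{-1}\sum_j\log G_{nj}(\ell_\theta)-\lambda_n\cdot\theta$ has zero gradient at $\theta_n$, and that its Hessian there tends to $\Sigma$. Let $\mathcal E_n$ be the event that $Z$ is regular and $|\theta_Z-\theta_n|\le n^{-1/4}$.*

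*(i) If $\Sigma$ is singular, then $E\gamma_n(Z,\theta_n)\to0$. Otherwise $\limsup E\gamma_n(Z,\theta_n)\le(\det\Sigma)^{-1/2}$.*

*(ii) If $P(\mathcal E_n)\to1$, then $\Sigma$ is nonsingular and $E\gamma_n(Z,\theta_n)\to(\det\Sigma)^{-1/2}$.*

PROOF. Pass to a subsequence along which $E\nabla^2L_Z(\theta_n)\to J$. Then $\nabla^2L_Z(\theta_n)\to_pJ$.

Differentiating (4.4) twice shows that $\Delta_n=\sqrt n\,\nabla L_Z(\theta_n)$ has mean zero and covariance tending to $\Sigma-J$. Its summands are $O(n^{-1/2})$ uniformly, so $\Delta_n\to_d\Delta\sim N(0,\Sigma-J)$.

Off $\mathcal E_n$, (4.6) shows that $\gamma_n\to0$ uniformly. On $\mathcal E_n$ we have $J_Z=J+o_p(1)$. Hence $P(\mathcal E_n)\to0$ unless $J\ge(2/k)I$.

If $J\ge(2/k)I$, then $\Sigma\ge J$ is nonsingular. On $\mathcal E_n$, Taylor's formula then gives $\sqrt n(\theta_Z-\theta_n)=-J^{-1}\Delta_n+o_p(1)$, and

$$\gamma_n(Z,\theta_n)=(\det J)^{-1/2}\exp(-\tfrac12\Delta_n^TJ^{-1}\Delta_n)+o_p(1).$$

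Both claims follow, because $\gamma_n$ is bounded and $E\exp(-\frac12\Delta^TJ^{-1}\Delta)=(\det J/\det\Sigma)^{1/2}$. □

PROOF OF PROPOSITION 4.1. Fix $x$ and $\theta$, and let $Z_j$ be independent with laws $\zeta_{\theta,\delta_{x_j}}$. Then $Z=x^S$ with probability $v^S(x)\exp\{n(L_{x^S}(\theta)-\bar L_x(\theta))\}$. Therefore

$$\sum_Sv^S(x)\rho_0(x^S)=(2\pi n)^{-d/2}e^{n\bar L_x(\theta)}\,E\gamma_n(Z,\theta). \tag{a}$$

We use the van der Waerden inequality in the form given by Gurvits (2008). For a non-negative $n\times n$ matrix $A$,

$$\operatorname{per}A\ge\frac{n!}{n^n}\,\inf_{y>0}\ \frac{\prod_j\sum_ry_rA_{rj}}{\prod_ry_r}.$$

Apply the arithmetic–geometric mean inequality within each group of equal rows. This gives

$$e(x)\ge p_n\,e^{n\inf\bar L_x},\qquad p_n=\frac{n!}{\prod n_i!}\prod_i\lambda_{ni}^{n_i}\sim(2\pi n)^{-d/2}\Big(\prod_i\lambda_i\Big)^{-1/2}. \tag{b}$$

By (a), (b) and (4.6), $\omega_n$ is finite.

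Take any sequence $x=x^{(n)}$. It suffices to show that the ratio of (a) to $e(x)$ has upper limit at most $1$, and we may pass to subsequences.

Suppose first that $\inf\bar L_x$ is not attained in the ball $|\theta|\le k+1$. Use a minimizing sequence outside the ball in (a). By (4.6) and (b), the ratio is $O(e^{-n/k})$.

Otherwise, let $\theta_n$ be a minimizer in the ball, and assume that $\nabla^2\bar L_x(\theta_n)\to\Sigma$. If $\Sigma$ is singular, the ratio tends to $0$ by Lemma 4.1 and (b).

If $\Sigma$ is nonsingular, give the points independent labels, with $x_j$ receiving label $i$ with probability $\pi_{ji}=e^{\theta_{ni}}w_i(x_j)/\ell_{\theta_n}(x_j)$. The label counts have means $n_i$, and the first $d$ of them have covariance $n(\Sigma+o(1))$. The probability that all counts equal their means is $e(x)e^{-n\bar L_x(\theta_n)}$.

The characteristic function of the counts has modulus at most

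$$\exp\Big\{-\sum_{i<l}\sum_j\pi_{ji}\pi_{jl}\,(1-\cos(\xi_i-\xi_l))\Big\},\qquad\xi_s=0.$$

Since $\Sigma$ is nonsingular, the pairs $\{i,l\}$ with $\lim n^{-1}\sum_j\pi_{ji}\pi_{jl}>0$ form a connected graph. So the modulus is at most $e^{-\epsilon n|\xi|^2}$ on $[-\pi,\pi]^d$, for some $\epsilon>0$. Fourier inversion and dominated convergence give

$$e(x)\sim(2\pi n)^{-d/2}(\det\Sigma)^{-1/2}e^{n\bar L_x(\theta_n)} .$$

Comparing this with (a) and Lemma 4.1(i) completes the proof. □

PROOF OF PROPOSITION 4.2. Define $\theta_n$ by requiring $e^{\theta_{ni}}W_i$ to be proportional to $\lambda_{ni}$. Let $Z_1,\dots,Z_n$ be iid with law $\zeta_n=\zeta_{\theta_n,G}$. Then $\theta_n\to\theta^*$, and $\zeta_n\to\zeta$ in total variation.

Lemma 4.1 applies, with $\Sigma$ the upper left $d\times d$ part of $\mathrm{diag}(\lambda)-\lambda\lambda^T$. Its determinant is $\prod_{i=1}^s\lambda_i$. We now check that $P(\mathcal E_n)\to1$.

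Choose $\epsilon>0$ and a ball $\Theta$ about $\theta^*$ on which $\nabla^2\Lambda_t\ge3\epsilon I$. By the law of large numbers and the bound on third derivatives, $\nabla^2L_Z\ge2\epsilon I$ on $\Theta$ with probability tending to one. Also $\nabla L_Z(\theta_n)=O_p(n^{-1/2})$. So $L_Z$ has a minimizer $\hat\theta$ over $\Theta$ with $\hat\theta-\theta_n=O_p(n^{-1/2})$, and $L_Z(\theta)-L_Z(\hat\theta)\ge\epsilon|\theta-\hat\theta|^2$ on $\Theta$.

On $\mathbf X$, the sets $\{f_\theta>yf_{\theta^*}\}$ are inverse images of half-spaces under $(w_1,\dots,w_s,v)$. They therefore form a Vapnik–Chervonenkis class. Integrating over level sets and using (4.3), we obtain, uniformly in $\theta$,

$$L_Z(\theta)-L_Z(\theta^*)=\Lambda_t(\theta)+o_p(1)\,(1+|\theta-\theta^*|).$$

By (4.5), with probability tending to one, $L_Z(\theta)-L_Z(\hat\theta)$ exceeds a fixed positive constant outside $\Theta$. Thus $P(\mathcal E_n)\to1$ when $k$ is large enough.

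Finally, (2.5) and the definition of $\theta_n$ show that the measure of the masked vector $z=x^S$ selected by the block is

$$\omega_n^{-1}(2\pi n)^{-d/2}p_n^{-1}\,\gamma_n(z,\theta_n)\,\zeta_n^n(dz).$$

Its total mass tends to $1$, by Proposition 4.1 and Lemma 4.1(ii). Its density with respect to $\zeta_n^n$ is bounded. Hence $|S|/n\to_p\zeta\{\star\}=t(\theta^*)V$. □

PROOF OF PROPOSITION 4.3. Put $\delta=1-c/\kappa$, $t^*=c/V$ and $f=\bar w-c\bar v$. By (3.3), $f\ge\delta\bar w$ and $t^*<\alpha(\theta^*)$. Also $G(f)=1-c$. For $0<\tau\le\alpha(\theta)$ define

$$\Phi(\theta,\tau)=G\Big(f\log\frac{\ell_\theta-\tau v}{f}\Big)+c\log\frac{\tau}{t^*}-\lambda\cdot(\theta-\theta^*), \tag{4.7}$$

$$\Psi(\theta)=G\big(\bar w\log(\ell_\theta/\bar w)\big)-\lambda\cdot(\theta-\theta^*).$$

The function $\Psi$ is convex and vanishes with its gradient at $\theta^*$. Its Hessian there is the Laplacian of (1.4) with the last row and column deleted, which is positive definite. So $\Psi$ satisfies (4.5).

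If $t(\theta^*)=t^*$, then $\Lambda_t(\theta)=\Phi(\theta,t(\theta))$. For the first assertion it is therefore enough to find such a $t$ with $\Phi(\theta,t(\theta))\ge\delta\Psi(\theta)/2$.

The function $\Phi(\theta,\cdot)$ is strictly concave and tends to $-\infty$ at $0$. By monotone convergence it is continuous up to $\alpha(\theta)$, possibly with value $-\infty$ there. Let $\tau=\tau(\theta)$ be its maximizer. The main step is to prove

$$\Phi(\theta,\tau(\theta))\ge\delta\,\Psi(\theta)\qquad\text{and}\qquad\tau(\theta)\ge c\,\alpha(\theta). \tag{a}$$

Put $g=f/(\ell_\theta-\tau v)$. The first order condition is $G(gv)\le c/\tau$, with equality if $\tau<\alpha$. When $\tau<\alpha$ it gives $c/\tau\le(1-c)/(\alpha-\tau)$, which proves the second part of (a).

For the first part, let $G'=gG+\sigma\delta_y$. If $\tau<\alpha$, take $\sigma=0$. If $\tau=\alpha$, fix $\epsilon>0$, choose $y$ with $\ell_\theta(y)-\tau v(y)\le\epsilon v(y)$, and choose $\sigma\ge0$ so that $G'(v)=c/\tau$. In both cases

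$$V'/V=t^*/\tau,\qquad G'(\ell_\theta)\le1+\epsilon c/\tau .$$

Let $g'\ge g$ be the density of the part of $G'$ that is absolutely continuous with respect to $G$. Since $g$ is bounded away from zero, $G'\in\mathcal G$, and the following divergences are finite:

$$D_w=-G(\bar w\log g')+\sum_i\lambda_i\log(W_i'/W_i),\qquad D_v=-G(\bar v\log g')+\log(V'/V). \tag{b}$$

Put $y_i=e^{\theta_i-\theta_i^*}W_i'/W_i$, so that $\sum\lambda_iy_i=G'(\ell_\theta)$. Let

$$I=\sum_i\lambda_i(y_i-1-\log y_i)\ge0 .$$

From (b) and $g'\ge g$,

$$D_w-cD_v+I\le\Phi(\theta,\tau)+G'(\ell_\theta)-1\le\Phi(\theta,\tau)+\epsilon c/\tau. \tag{c}$$

On the other hand, apply $z-1\ge\log z$ with $z=g'\ell_\theta/\bar w$. This gives

$$D_w+I=G'(\ell_\theta)-1-G(\bar w\log g')-\lambda\cdot(\theta-\theta^*)\ge\Psi(\theta). \tag{d}$$

By the definition of $\kappa$, $D_w-cD_v\ge\delta D_w$. So the left side of (c) is at least $\delta(D_w+I)\ge\delta\Psi(\theta)$. Letting $\epsilon\to0$ proves (a).

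We now replace $\tau(\theta)$ by a member of some $\mathcal T_k$. We have $\tau(\theta^*)=t^*<\alpha(\theta^*)$. By the implicit function theorem, $\tau$ is smooth and less than $\alpha$ on some closed ball about $\theta^*$.

Off the interior of this ball, $\Psi$ is bounded below by a positive constant. Also, (4.7) gives

$$\Phi(\theta,(1-\eta)\tau)\ge\Phi(\theta,\tau)+c\log(1-\eta).$$

Hence we can fix a small $\eta$ and a large $k$ with the following property. For each $\theta_0$ off the interior of the ball, the constant $\tau_0=(1-\eta)\tau(\theta_0)$ satisfies

$$\alpha(\theta)/k<\tau_0<(1-1/k)\alpha(\theta),\qquad\Phi(\theta,\tau_0)>\delta\Psi(\theta)/2 \tag{e}$$

at $\theta=\theta_0$. By continuity it also satisfies (e) in a neighborhood of $\theta_0$, which we take not to contain $\theta^*$.

On the ball, $\tau(\theta)$ itself satisfies the non-strict form of (e) once $k$ is large. These conditions are convex in $\tau_0$. A smooth partition of unity therefore gives the required $t$.

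Lastly, let $t'\to t$ in $\mathcal T_k$, with $\zeta'$ corresponding to $t'$. Then $\Lambda_{t'}\to\Lambda_t$ in $C^2$ on compact sets, and $\Lambda_{t'}$ vanishes with its gradient at $\theta^*$. By (4.3) and the bounds preceding it,

$$|\Lambda_{t'}(\theta)-\Lambda_t(\theta)|\le2\log k+\|\zeta'-\zeta\|\,(|\theta-\theta^*|+\log k),$$

where the variation norm $\|\zeta'-\zeta\|$ tends to $0$. The first fact controls bounded $\theta$, and this inequality controls large $\theta$. So $t'$ eventually suits $G$. □

PROOF OF THEOREM 4.1. By Theorems 2.1 and 3.1, $0<\kappa(G)\le1$.

Each $\mathcal T_k$ is separable. Choose a countable dense subset of each, and enumerate all blocks $(t,k,n)$ with $t\in\mathcal T_k$ belonging to one of these subsets. The list does not depend on $G$.

Define the *rate* of a block as its expected number of outputs divided by its cost $\max_in_i/\lambda_i$. It lies in $[0,1]$. By Propositions 4.2 and 4.3, the supremum of the rates at $G$ is at least $\kappa(G)$.

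Let $r=\lfloor m^{1/5}\rfloor$. The sampler proceeds as follows.

1. Among the first $r$ blocks, run each one of cost at most $r$ a total of $r^2$ times, and choose the one with the largest observed rate.
2. Run the chosen block repeatedly on fresh data, until it has produced $m$ outputs or its accumulated cost exceeds $rm$.
3. If $m$ outputs were produced, return the first $m$. If not, or if there was no block to choose, start afresh with the sampler of Theorem 2.1.

All decisions depend only on numbers of outputs, so the sampler is exact. Step 1 costs at most $r^4=o(m)$.

Fix $0<c<\kappa(G)$. By Hoeffding's inequality, all observed rates are within $r^{-1/2}$ of the true rates, except with probability $2re^{-2r}$. The exceptional event contributes $O(r^2me^{-2r})=o(m)$ to $E_GT$.

Off that event, and for large $m$, the chosen block has rate at least $c$. By Wald's identity, step 2 then has expected cost at most $(m+r)/c$. By Markov's inequality it reaches its limit with probability $O(1/r)$, so step 3 contributes $O(m/r)$.

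Thus $\limsup E_GT/m\le1/c$. Letting $c\uparrow\kappa(G)$ and using (3.1) gives (4.1). □

REMARK 4.1. The infinite dimensional infimum (1.5) can be found from a problem in $s$ real variables. Write $\Phi_c$ for (4.7). If $H$ is not a point mass, then

$$\kappa(G)=\sup\{0<c<a:\ \inf_\theta\max_\tau\Phi_c(\theta,\tau)\ge0\}.$$

One inequality is (a) in the proof of Proposition 4.3. For the other, take $G'$ with $D_w<\infty$, scale it so that $W_s'=\lambda_s$, and put $\theta_i=\log(\lambda_i/W_i')$. Then (b) of that proof and $\log z\le z-1$ give, for every $\tau$,

$$\Phi_c(\theta,\tau)-(D_w-cD_v)\le G'(\ell_\theta-\tau v)-(1-c)+\tau V'-c=0 .$$

## 5. Examples and applications.

In all the examples $v=1$, so that the target is $G$.

EXAMPLE 5.1. (Enriched stratified sampling). Let $D_1,\dots,D_{s-1}$, with $s\ge3$, partition $\mathbf X$. Take $w_i=1_{D_i}$ for $i<s$, and $w_s=1$.

Using only the last sample shows that $\kappa\ge\lambda_s$. Taking $h=1_{D_1}$ in (3.2) gives the reverse inequality. So $\kappa=\lambda_s$, although $a=1$ under proportional allocation.

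Gill and Wellner (1986, Example 5.5) observed that the stratified samples do not help in estimating the stratum probabilities. We see that they also contribute nothing to the rate at which an iid sample can be produced.

EXAMPLE 5.2. (Overlapping windows). Let $\mathbf X=[0,s+1)$, $w_i=1_{[i-1,i+1)}$ and $\lambda_i=1/s$. At the uniform $G$ we have $C_{i,i+1}=1/(4s)$, $R=4s(s-1)$ and $a\ge1/2$.

Taking $h(x)=x$ in (3.2) gives $1/\kappa\ge(s+1)^2/4$. Hence, for $m\ge\log^22s$, the optimal expected cost of $m$ draws is $ms^2$ up to absolute constants. The sampler of Theorem 2.1 attains it.

EXAMPLE 5.3. (Paired comparisons). Let $\mathbf X$ be the $N$ vertices of a connected graph. There is one sample for each edge $e=\{x,y\}$, with $w_e=1_{\{x,y\}}$ and frequency $\lambda_e$. This is the Bradley–Terry model. As in Fotakis, Kalavasis and Tzamos (2022), suppose that $G\{x\}/G\{y\}\le\varphi$ for all neighbors $x,y$.

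Let $R_0$ and $\gamma$ be the resistance diameter and the second smallest Laplacian eigenvalue of the graph with conductances $\lambda_e$. Then $R_0\le2/\gamma$.

Subdivide each edge $e$, and join its midpoint to each endpoint $x$ with conductance $\lambda_eF_e\{x\}$. Eliminating the original vertices by star–mesh transformations gives the network (1.4). Each subdivided edge has resistance at most $4\varphi/\lambda_e$, and each midpoint is within resistance $2/\lambda_e$ of a vertex. Thus

$$R\le4\varphi R_0+4/\lambda_{\min},\qquad1/a\le1/\lambda_{\min},$$

and Theorem 2.1 gives

$$ET=O\big((\varphi R_0+1/\lambda_{\min})(m+\log^2N)\big). \tag{5.1}$$

Ignoring all edges with $\lambda_e<\gamma/(2N)$ lowers $\gamma$ by at most half. So for every comparison graph,

$$ET=O\big((\varphi+N)\gamma^{-1}(m+\log^2N)\big).$$

If the degrees are bounded and the $\lambda_e$ are equal, then $1/\lambda_{\min}=O(R_0)$, and (5.1) becomes $O(\varphi R_0(m+\log^2N))$. For fixed $\varphi$ and $m=1$, these two bounds improve on $\tilde O(N^2/\gamma)$ by factors of order $N$ and $N^2$ respectively, up to logarithms.

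At the uniform $G$ the second bound is optimal up to logarithms. Let $h$ be a voltage with range $1$ and energy $1/R_0$, with its sign chosen so that $\max h-G(h)\ge1/2$. For $G'=e^{bh}G$ we have

$$D_w\le b^2/(8R_0),\qquad D_v\ge b/2-\log N .$$

Taking $b=4\log N$ shows that every exact sampler has $ET\ge mR_0/(2\log N)$.

EXAMPLE 5.4. (Choice from all subsets of size $k$). Let $\mathbf X$ have $N$ points, and let $2\le k<N$. Take one sample, with indicator weight, for each subset of size $k$, all with the same frequency. Let $G$ be uniform, and let $G'$ have masses $p_x>0$. Write $\bar p$ for their mean and $\bar p_S$ for their mean over $S$.

The inequality of Popoviciu (1965) states that, for convex $\psi$,

$$\operatorname{ave}_S\psi(\bar p_S)\le\frac{N-k}{N-1}\operatorname{ave}_x\psi(p_x)+\frac{k-1}{N-1}\,\psi(\bar p).$$

With $\psi=-\log$, this says that $D_w\ge\frac{k-1}{N-1}D_v$. Letting one $p_x$ tend to infinity shows that the constant is best possible. Hence

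$$\kappa(G)=\frac{k-1}{N-1}.$$

In particular, when all pairs are compared, an exact draw costs $N-1$ comparisons in the long run.

By contrast, $\operatorname{Var}_Gh/U(h)=k(N-1)/(N(k-1))<2$ for every nonconstant $h$. So for estimating expectations, two biased observations are asymptotically at least as good as one unbiased observation. The cost of exact sampling is set here by alternatives far from $G$, which the information operator does not detect.

## REFERENCES

1. S. ASMUSSEN, P. W. GLYNN, H. THORISSON (1992). Stationarity detection in the initial transient problem, *ACM Trans. Model. Comput. Simul.* **2**, 130–157.
2. D. FOTAKIS, A. KALAVASIS, C. TZAMOS (2022). *Perfect sampling from pairwise comparisons*, arXiv:2211.12868.
3. R. D. GILL, Y. VARDI, J. A. WELLNER (1988). Large sample theory of empirical distributions in biased sampling models, *Ann. Statist.* **16**, 1069–1112.
4. R. D. GILL, J. A. WELLNER (1986). *Large sample theory of empirical distributions in biased sampling models*, Report MS-R8603, CWI, Amsterdam.
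5. L. GURVITS (2008). Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all, *Electron. J. Combin.* **15**, R66.
6. Z. HARCHAOUI, L. LIU, S. PAL (2020). *Asymptotics of discrete Schrödinger bridges via chaos decomposition*, arXiv:2011.08963.
7. M. JERRUM, A. SINCLAIR, E. VIGODA (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, *J. ACM* **51**, 671–697.
8. Z. LI, T. LIU (2026). *Ranking experiments under sequential sampling*, arXiv:2608.19897.
9. R. LYONS, Y. PERES (2016). *Probability on Trees and Networks*, Cambridge University Press, New York.
10. L. MENDO (2019). An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series, *Stochastic Process. Appl.* **129**, 4366–4384.
11. G. MICALETTO (2026). *Finite-sample bounds for estimating normalizing constants by classification*, arXiv:2610.17403.
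12. T. POPOVICIU (1965). Sur certaines inégalités qui caractérisent les fonctions convexes, *An. Şti. Univ. "Al. I. Cuza" Iaşi Secţ. I a Mat.* **11B**, 155–164.
13. J. G. PROPP, D. B. WILSON (1998). How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph, *J. Algorithms* **27**, 170–217.
14. E. H. THIEDE, B. VAN KOTEN, J. WEARE, A. R. DINNER (2016). Eigenvector method for umbrella sampling enables error analysis, *J. Chem. Phys.* **145**, 084115.
15. Y. VARDI (1985). Empirical distributions in selection bias models, *Ann. Statist.* **13**, 178–203.
16. D. B. WILSON (1996). Generating random spanning trees more quickly than the cover time, *Proc. 28th ACM Symposium on Theory of Computing*, 296–303.
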